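# THE ACTOR-CRITIC ALGORITHM FOR INFINITE HORIZON DISCOUNTED REWARD WITHOUT EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence proofs for the Actor-Critic (AC) rely on randomized action selection, and the unbounded growth of the classical actor is regarded as a defect. This paper shows that this growth can replace randomization. With purely greedy action selection and arbitrary initial values, the classical AC tries every action infinitely often and learns the optimal value function with probability 1. This holds in every noisy ergodic Markov decision process (MDP), and in every noisy communicating MDP without ties. The actor's learning rate must decay more slowly than the square root of the critic's, and this exponent is sharp. The exact order of the number of suboptimal actions is also determined. The existing bounded AC lacks this property. However, a one-line modification keeps the actor bounded and attains regret of order $\sqrt T$ in noisy ergodic MDPs, up to a factor polynomial in the problem's parameters and $\log T$.

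## 1 INTRODUCTION

A Reinforcement Learning (RL) algorithm must try actions that currently look inferior. This is normally arranged by randomizing the actions or by making the estimates optimistic. In the Actor-Critic (AC) of Barto et al. (1983) and its descendants, it is arranged by randomization.

Gosavi (2020) studied an AC in which the actor is bounded, learns faster than the critic, and is followed $\epsilon$-greedily. Convergence to optimality was claimed, with a sketch of a proof, and the experiment used geometrically decaying $\epsilon$. Such a schedule produces only finitely many exploratory actions. This raises a question that is more basic than the convergence of one variant: *can an AC find the optimal policy without any exploratory actions?*

The answer given here is yes, and the reason is the unboundedness that the bounded AC was designed to remove. Once the critic has evaluated the current action, that action's temporal differences are essentially noise. The classical actor accumulates this noise, so the action's value fluctuates with growing amplitude. It eventually falls below the value of every neglected action, however badly that action performed before. A poor action is then dropped quickly, whereas a better one is retained.

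The remainder of the paper is organized as follows. Section 2 gives the background and reviews the literature. Section 3 defines the algorithms. Section 4 shows on a small example that the existing bounded AC can fail. Section 5 proves convergence, the sharpness of the learning-rate threshold, and a finite-time guarantee. Section 6 concludes.

## 2 BACKGROUND AND LITERATURE REVIEW

### 2.1 Preliminaries and Notation

- $\mathscr S$, $\mathscr A(i)$: the finite sets of states and of actions in state $i$; $\mathscr A=\cup_i\mathscr A(i)$
- $(r,j)$: the bounded random reward and the next state, whose joint law depends only on the current state-action pair $(i,a)$
- $p(i,a,j)$, $\bar r(i,a)$: the transition probability and the mean reward; $j$ is a *successor* of $(i,a)$ if $p(i,a,j)>0$
- $\lambda\in(0,1)$: the discount factor
- $Q_h(i,a)=\bar r(i,a)+\lambda\sum_jp(i,a,j)h(j)$, for any vector $h$
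- $h_\mu$: the value function of a deterministic stationary policy $\mu$
- $h^*$: the optimal value function; $\Delta(i,a)=h^*(i)-Q_{h^*}(i,a)$, and $a$ is *suboptimal* if $\Delta(i,a)>0$
- $P^k(i,a)$, $V^k(i)$: the actor's and critic's values in iteration $k=0,1,\dots$
- $wp1$: with probability 1

The map $h\mapsto\max_aQ_h(\cdot,a)$ is a monotone contraction with fixed point $h^*$ (Puterman 1994).

### 2.2 The Actor-Critic Framework

After a transition from $i$ to $j$ under action $a$, the temporal difference is
$$\delta=r+\lambda V(j)-V(i).\tag{1}$$
The classical AC performs the updates
$$P(i,a)\leftarrow P(i,a)+\alpha\delta,\qquad V(i)\leftarrow V(i)+\beta\delta.\tag{2}$$
The bounded AC (Lawhead and Gosavi 2019; Gosavi 2020) replaces the first of these by
$$P(i,a)\leftarrow(1-\alpha)P(i,a)+\alpha\delta.\tag{3}$$

### 2.3 Literature Review

Konda and Borkar (1999) analyzed tabular ACs with a projected actor. Bhatnagar et al. (2023) obtained near-optimality when the actor is the faster iterate. Both assume that all state-action pairs are sampled frequently. Recent finite-time analyses use a randomized behavior policy (Hamza and Chen 2026) or a projected randomized actor (Singh et al. 2026). Mei et al. (2024) showed that the softmax gradient bandit explores sufficiently at any constant learning rate, but its actions are also randomized.

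Greedy selection based on estimated rewards can lock onto a suboptimal action; Slivkins et al. (2025) characterize this failure for finite reward structures. Positive results use optimism (Even-Dar and Mansour 2001; Jin et al. 2018), diverse contexts (Bastani et al. 2021), or feedback that is informative about all policies (Liang et al. 2026). None of these is used here. There is no conflict with the negative results, because the actor's values are not estimates of rewards.

The closest precursor of the mechanism is Gilboa and Schmeidler (1996). Their bandit agent maximizes cumulative payoff relative to an aspiration level. It attains optimality under an "ambitious" rule, which infinitely often raises the aspiration above the best observed average. Here the critic plays the role of the aspiration level, and it is never raised artificially.

With several states there is a further obstacle: interleaving greedy improvement with asynchronous evaluation can cycle (Williams and Baird 1993). Bertsekas and Yu (2012) prevent this with an explicit safeguard on the values. Step 2 of the main proof shows that the classical actor contains a similar safeguard implicitly. The use of column sums of learning-rate weights in Step 4 is borrowed from Jin et al. (2018).

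## 3 GREEDY ACTOR-CRITIC

The *greedy AC* is the following algorithm.

- Inputs: Choose arbitrary initial values $P^0,V^0$ and exponents $0<\omega<1$, $\nu\ge0$.
- Loop:
  - In the current state $i$, select $a\in\arg\max_bP(i,b)$. Ties are broken by any non-anticipating rule.
  - If this is the $n$th visit to $i$, apply (2) with
$$\alpha_n=n^{-\nu},\qquad\beta_n=n^{-\omega}.\tag{4}$$
- Outputs: Return the critic and the most frequently used action in each state.

The choice $\nu=0$ gives a constant actor rate. Frequencies are used for the output because a greedy rule that tries every action infinitely often cannot have a convergent greedy action.

The *row-bounded AC* also acts greedily and has the same critic update. It applies the multiplier in (3) to every action of the current state:
$$P(i,b)\leftarrow(1-\alpha)P(i,b)+\alpha\delta\,I(b=a)\qquad\text{for all }b\in\mathscr A(i).\tag{5}$$

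## 4 A SMALL EXAMPLE

Consider one state and two actions. Action 1 pays $\pm1$ and action 2 pays $-M$ or $3M$, with equal probabilities. Thus action 2 is optimal for $M>0$. Run the bounded AC (3) from zero values, with any learning rates $\alpha^k,\beta^k\in(0,1]$ and summable exploration probabilities $\epsilon^k<1$. Take $M>2/\alpha^0$.

Suppose that the initial tie goes to action 2 and that it pays $-M$. Its actor value is then below $-2$. While action 1 is used, $V\le1/(1-\lambda)$, so $\delta\ge-2$. The actor value of action 1 is an average of zero and such terms, so it never falls below $-2$. Hence, given the first choice, action 2 is abandoned forever with probability at least $\frac12\prod_{k\ge1}(1-\epsilon^k)>0$.

Theorem 3 of Gosavi (2020) therefore does not hold under geometric decay. By Theorem 1 below, the classical AC solves this example $wp1$, even with $\epsilon^k\equiv0$.

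## 5 CONVERGENCE PROPERTIES

**Condition 1.** One of the following holds.

(a) The MDP is *ergodic*: every deterministic stationary policy has an irreducible chain.

(b) The MDP is *communicating*: each state can be reached from each other state under some policy. In addition, it has *no ties*: $Q_{h_\mu}(i,a)\ne h_\mu(i)$ for all $\mu$, $i$ and $a\ne\mu(i)$.

**Condition 2.** For every $\mu$ and every $(i,a)$, the variable $r+\lambda h_\mu(j)$ has positive variance.

Ties occur only on finitely many hyperplanes of mean rewards. Some noise is necessary: with one state, deterministic positive rewards and zero initial values, the first action is kept forever.

**Theorem 1** Assume Conditions 1 and 2, and let $0\le\nu<\omega/2$. From any initial values, the greedy AC satisfies the following $wp1$.

(a) Every state-action pair is used infinitely often, and $V^k\to h^*$. The error at a state after $n$ visits is $O(n^{-\omega/2}\sqrt{\log n})$.

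(b) If $b$ is suboptimal at $i$, the number $N_n(b)$ of its uses in the first $n$ visits to $i$ satisfies
$$0<\limsup_{n\to\infty}\frac{N_n(b)}{n^{\omega/2}\sqrt{\log n}}<\infty.$$

In particular, the output policy is eventually optimal. The same conclusions hold under $\epsilon$-greedy selection with $\sum_k\epsilon^k<\infty$.

These actor rates are not square-summable, so they lie outside the usual stochastic approximation conditions. The next result shows that this is unavoidable.

**Theorem 2** Let $\nu>\omega/2$. Take any MDP and any policy $\mu$, fix $V^0$, and let $P^0$ favor $\mu$ by a margin $M$ in every state. The probability that the greedy AC follows $\mu$ forever tends to 1 as $M\to\infty$. Failure also has positive probability from zero initial values, in a one-state MDP satisfying Conditions 1 and 2.

The finite-time result uses a quantitative form of the conditions.

**Condition 3.** Rewards lie in $[0,1-\lambda]$. For all $(i,a)$ and $V\in[0,1]^{\mathscr S}$, the variance of $r+\lambda V(j)$ is at least $\sigma^2>0$. Under every policy, the expected time to reach any state from any other is at most $\tau$, where $\tau\ge1$.

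**Theorem 3** There is an absolute constant $C_0$ with the following property. Assume Condition 3, and fix a horizon $T$ and $\eta\in(0,1/2)$. Let $\Lambda$ be an integer with
$$\Lambda\ge C_0\max\left\{\tau\log\frac{|\mathscr S||\mathscr A|T}{\eta},\ |\mathscr S|,\ |\mathscr A|,\ \frac1{\sigma^2},\ \frac1{1-\lambda}\right\}.$$
Run the row-bounded AC from zero values with $\alpha^k=A/(k+A)$ and $\beta^k=\kappa\alpha^k$, where $A=\Lambda^{61}$ and $\kappa=\Lambda^{-26}$. Let $(i^k,a^k)$ be the pair used in iteration $k$. With probability at least $1-\eta$,
$$\|V^k-h^*\|_\infty\le\frac{\Lambda^{50}}{\sqrt k}\quad(1\le k\le T),\qquad\sum_{k<T}\Delta(i^k,a^k)\le\Lambda^{50}\sqrt T.$$

The powers of $\Lambda$ are not optimized. The power of $T$ cannot be improved, even for two-armed bandits (Lattimore and Szepesvári 2020).

Two standard inequalities are used in the proofs.

- *Azuma:* a sum $X$ of martingale differences bounded by constants $c_t$ satisfies $\Pr(|X|\ge y)\le2\exp(-y^2/(2\sum c_t^2))$. Consequently, $\mathsf E|X|^q=O((\sum c_t^2)^{q/2})$, uniformly for bounded $q$.
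- *Paley–Zygmund:* if $X\ge0$, then $\Pr(X\ge\mathsf EX/2)\ge(\mathsf EX)^2/(4\mathsf EX^2)$.

### 5.1 Proof of Theorem 1

Steps 1–3 show that the critic converges, at a definite rate, to the optimum over the actions used infinitely often. Steps 4 and 5 show that no action can be missing.

**Notation and noise.** The critic update is a convex combination, so the critic is bounded and $|\delta|\le D$ for a deterministic $D$. Let $\mathscr R$ be the set of states visited infinitely often, and $\mathscr B(i)$ the set of actions used infinitely often at $i$. $Wp1$, the successors of these pairs lie in $\mathscr R$, and only finitely many choices are non-greedy.

"Late" means beyond a path-dependent index. Positive constants $C,c$, and those in $O(\cdot)$, may depend on the path unless they are called deterministic. Put
$$w_n=\alpha_n/\beta_n,\qquad\phi_n=\sqrt{\beta_n\log(n+1)}.$$
Since $\nu<\omega/2$, the product $w_n\phi_n$ grows polynomially.

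Fix a state $i$, and let subscripts count visits to it. Thus $a_n,\delta_n$ belong to visit $n$, and $P_n(a),v_n$ are the values at $i$ after it. Let $Q_n(a)=Q_V(i,a)$, where $V$ is the critic just before that update. Define
$$d_n(a)=Q_n(a)-v_{n-1},\qquad\xi_n=\delta_n-d_n(a_n).$$
Noise terms are set to zero for visits that never occur, so the $\xi_n$ are bounded martingale differences. With $g_{n,t}=\beta_t\prod_{t<s\le n}(1-\beta_s)$,
$$v_n=\sum_{t\le n}g_{n,t}Q_t(a_t)+W_n,\qquad W_n=\sum_{t\le n}g_{n,t}\xi_t.\tag{6}$$

The rows of $g$ sum to 1. For $x\in(0,1)$, the weights with $t\le xn$ total at most $\exp(-(1-x)n^{1-\omega})$. Hence $\max_tg_{n,t}=O(\beta_n)$.

The column sums of $g$ have upper limit at most 1. Indeed, $\sum_{n\ge t}(\beta_{n+1}/\beta_t)g_{n,t}=1$ by telescoping. So the terms with $n+1\le t/x$ total at most $x^{-\omega}$, and the others total $o(1)$ as $t\to\infty$. Now let $x\uparrow1$.

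By Azuma's inequality and the Borel–Cantelli lemma, $W_n=O(\phi_n)$. Likewise, the noise in any $N$ consecutive uses of an action, ending with its $u$th use, sums to $O(\sqrt{N\log(u+1)})$. Therefore, if $d_t(a)\ge\gamma>0$ at each of these uses,
$$\sum_{\rm uses}\delta_t\ge\frac{\gamma N}2-\frac C\gamma\log(u+1),\tag{7}$$
with $C$ independent of $\gamma$. If they are the uses of $a$ in $(l,n]$, summation by parts gives
$$P_n(a)-P_l(a)\ge\frac\gamma2\sum_{\rm uses}\alpha_t-\frac{C\alpha_{l+1}}\gamma\log(n+1).\tag{8}$$
The mirror-image bounds hold when $d_t(a)\le-\gamma$.

**Step 1: The structure of a greedy actor.** Let $i\in\mathscr R$ and $m=|\mathscr A(i)|$. Define
$$S_n=\sum_aP_n(a),\qquad L_n=\frac1m\min_{l\le n}S_l,\qquad Z_n=S_n-mL_n\ge0.$$
For $m\ge2$, the following facts hold.

- (F1) $P_n(b)\ge L_n-C$ for all $b$. Also, $P_n(b)\le L_n+C$ unless $b=a_n=a_{n+1}$.
- (F2) If $a_{n+1}\ne a_n$, then $Z_n\le C$. If $Z_n=0$, then $P_n(b)\le L_n+C$ for all $b$.
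- (F3) $L$ falls by at most $C$ over any interval in which some action is unused.

To see this, let $G_n$ be the second largest entry of $P_n$, counted with multiplicity. At late visits only a largest entry changes, so $G_{n-1}-D\le G_n\le G_{n-1}$. By induction, all entries are at least $G_n-C$. Hence $L_n\ge G_n-C$.

Whenever $G_l<G_{l-1}$, all entries of $P_l$ are at most $G_l+D$. Taking the last such late $l\le n$, or a fixed late index if there is none, gives $L_n\le G_n+C$. Finally, $P_n(b)\le G_n+D$ if $b\ne a_n$ or $b\ne a_{n+1}$. This proves (F1), from which (F2) and (F3) follow.

**Step 2: The critic converges.** The key claim is that
$$\liminf_nv_n\ge\liminf_nQ_n(a)\qquad\text{for every }a\in\mathscr B(i).$$
If $\mathscr B(i)=\{a\}$, this follows from (6). Otherwise, $a$ is used in infinitely many finite *runs*, meaning maximal intervals of consecutive visits.

Fix $U$ and $\gamma>0$ such that $Q_n(a)\ge U+2\gamma$ for late $n$. Define a floor under the critic by
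$$H_n=v_n-Z_n/w_n\le v_n.$$
The actor and the critic receive the same $\delta_n$, which cancels in $H_n$. Since $w_n$ increases,
$$H_n\ge H_{n-1}-m(L_{n-1}-L_n)/w_n.\tag{9}$$

First, *$\sum\delta_t\le0$ over every terminal segment of a late run of $a$.* Indeed, $a$ is maximal before each use, while an unchanged action is maximal at the end of the run. Thus all terminal sums of $\alpha_t\delta_t$ are nonpositive. As $1/\alpha_t$ is nondecreasing, summation by parts proves the assertion.

Second, *if $H<U$ on $[l_0,n]$ for a late run $(l_0,n]$ of $a$, then $d_t(a)\ge\gamma$ throughout the run.* This inequality holds whenever $Z_{t-1}\le\gamma w_{t-1}$. Suppose that $l\in[l_0,n)$ is the last index with $Z_l>\gamma w_l$. Apply (7) and the first assertion on $(l+1,n]$ to get $n-l\le C\log(n+1)$. Then $l\ge n/2$ and $Z_n\ge\gamma w_l-C\log(n+1)$. For late runs this contradicts (F2).

Now take a late interval $[l,n]$ on which $H<U$. Suppose that the complete runs of $a$ within it contain $N$ uses, ending with use number $u$. The two assertions and (7) give $N\le C\log(u+1)$. This has two consequences.

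1. $H$ cannot remain below $U$ forever, since then $N=u-O(1)\to\infty$.
2. The interval splits into $O(\log n)$ pieces, each omitting some action. By (F3), $L_l-L_n=O(\log n)$.

Apply the second consequence to the dyadic pieces of an excursion of $H$ below $U$ that begins at $l$. By (9), the depth of the excursion is at most
$$C\sum_{z\ge0}\frac{\log(2^{z+1}l)}{w_{2^zl}},$$
which tends to zero as $l\to\infty$. Hence $\liminf H_n\ge U$, proving the claim.

Let $h^-$ and $h^+$ be the lower and upper limits of the critic on $\mathscr R$. The claim and (6) give
$$h^-(i)\ge\max_{a\in\mathscr B(i)}Q_{h^-}(i,a),\qquad h^+(i)\le\max_{a\in\mathscr B(i)}Q_{h^+}(i,a).$$
By monotonicity and contraction, both limits equal the optimal value function of the MDP restricted to $\mathscr R$ and $\mathscr B$.

Extend an optimal policy of that MDP to a policy $\mu$ on $\mathscr S$. Write $h=h_\mu$ and $e_n=v_n-h(i)$, so that $e_n\to0$. Call $a\in\mathscr B(i)$ *good* if $Q_h(i,a)=h(i)$, and *bad* otherwise. A bad action has $d_n(a)\le-c$ for late $n$.

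**Step 3: The rate of convergence.** Since $S_n-S_{n-1}=w_n(e_n-e_{n-1})$,
$$S_n=S_0-e_0+w_ne_n-\sum_{1\le t<n}(w_{t+1}-w_t)e_t.\tag{10}$$
Thus $L_n=o(w_n)$. For a bad action $b$, (F1), (F3) and the mirror image of (8) give
$$\alpha_nN_n(b)\le C\big(|L_n|+\log(n+1)\big),\qquad P_n(b)\le L_n+C\log(n+1).\tag{11}$$
For the second bound, (8) is applied from the start of the current run if $a_n=b$. In particular, $N_n(b)=o(n)$.

*A bound at one state.* Fix $x\in(0,1)$. Let $E_n$ be the maximum of $|Q_t(a)-h(i)|$ over good $a$ and $t\in[xn,n]$. It is shown next that
$$|e_n|\le E_n+O(\phi_n).\tag{12}$$
The upper bound on $e_n$ follows from (6), because bad actions eventually have $Q_t(a)<h(i)$.

For the lower bound, put $U=h(i)-E_n$ and suppose that $v_n<U-\phi_n$. Let $l$ be the last index in $[xn,n]$ with $v_l\ge U-\phi_n$, or $l=\lceil xn\rceil$ if there is none. On $(l+1,n]$, a good action $a$ has $d_t(a)\ge\phi_n$. By (8) and (F1),
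$$P_t(a)\ge L_{l+1}-Cw_n\phi_n$$
throughout this interval. As $L_t$ decreases only when $Z_t=0$, (F2) gives $L_n\ge L_{l+1}-Cw_n\phi_n$.

By (F1) and (11), the actor value of a bad action therefore falls by $O(w_n\phi_n)$ over the interval. The mirror image of (8) limits it to $O(\phi_n/\beta_n)$ uses there. These uses carry total weight $O(\phi_n)$ in (6). Restarting (6) at $l+1$, with $\pi=\prod_{l+1<t\le n}(1-\beta_t)$, yields
$$v_n-U\ge\pi(v_{l+1}-U)+W_n-\pi W_{l+1}-C\phi_n.$$
Either $v_{l+1}-U\ge-C\phi_n$, or $\pi\le\exp(-cn^{1-\omega})$. This proves (12).

*Combining the states.* Let $n^k(i)$ and $n^k(\mathscr K)$ count the visits to a state and to a set before iteration $k$. The set $\mathscr R$ has an ordered partition into blocks with two properties.

1. For $i$ in a block $\mathscr K$, uniformly in $k'\le k$,
$$n^k(\mathscr K)-n^{k'}(\mathscr K)\le C\big(n^k(i)-n^{k'}(i)\big)+o(n^k(\mathscr K)).\tag{13}$$
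2. A successor $j$ of a good action at $i$ lies in the same or an earlier block, and $n^k(j)\ge c\,n^k(i)$ for late $k$.

Under Condition 1(a), use the single block $\mathscr S$. Whatever the action rule, a given state is reached within $|\mathscr S|$ steps with probability bounded away from zero. The martingale strong law gives both properties.

When there are no ties, $\mu(i)$ is the only good action at $i$, and it is used with frequency 1. The number of transitions from $i$ to $j$ is then $p(i,\mu(i),j)n^k(i)+o(n^k(i))$. Use the strongly connected components of the graph of $\mu$ on $\mathscr R$, with successors first. Chaining this count along paths gives both properties.

Now argue by induction over the blocks. Put
$$f(z)=\sup\{|V^k(i)-h(i)|:\ i\in\mathscr K,\ n^k(\mathscr K)\ge z\}.$$
Choose $y<1$ with $\lambda y^{-\omega/2}<1$. By (13), $n=n^k(i)\ge c\,n^k(\mathscr K)$ for late $k$. Also, if $x$ is close enough to 1, the visits to $i$ numbered in $[xn,n]$ occur at times $k'$ with $n^{k'}(\mathscr K)\ge y\,n^k(\mathscr K)$. Thus (12) and the induction hypothesis give
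$$f(z)\le\lambda f(yz)+C\phi_z$$
for large $z$. Since $\phi_{yz}\le y^{-\omega/2}\phi_z$, iteration gives $f(z)=O(\phi_z)$. Together with the second block property, (10) and (11), this proves that, for every $i\in\mathscr R$ and every bad $b$,
$$e_n=O(\phi_n),\quad d_n(a_n)\le C\phi_n,\quad S_n=O(w_n\phi_n),\quad N_n(b)=O(\phi_n/\beta_n).\tag{14}$$

**Step 4: The actor's sum is often small.** This step proves the following statement.

> For each $i\in\mathscr R$ and $\rho>0$, there are infinitely many powers of two, $N$, such that $|S_n|\le\rho w_N\phi_N$ for at least half of the indices $n\in(N,2N]$.

Let $q\in(2/\omega,3/\omega]$ and $\theta=q\omega/2-1$. Let $\|\cdot\|_q$ be the $\ell^q$ norm over all $i\in\mathscr R$ and $n\ge1$. By (14), $\|e\|_q<\infty$. The constants in this step do not depend on $q$.

For the transition at visit $t$, put $\zeta_t=r+\lambda h(j)-Q_h(i,a_t)$. Let $y_t$ be the error $V(j)-h(j)$ immediately after that update. Then
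$$e_n=\sum_{t\le n}g_{n,t}\big[\lambda y_t+\zeta_t+Q_h(i,a_t)-h(i)+O(\beta_t)\big],$$
where the last term accounts for self-transitions. The terms are bounded separately.

*Next-state errors.* Each $y_t$ is the error of a state at the start of one of its visits, and no such visit occurs twice in this list. Only finitely many lie outside $\mathscr R$. By Jensen's inequality and the row and column sums of $g$, this term has norm at most $\lambda'\|e\|_q+C$ for some $\lambda'<1$. In the same way, the $O(\beta_t)$ term has bounded norm.

*Actions that are not good.* Put $b_n=\sum_tg_{n,t}|Q_h(i,a_t)-h(i)|$. By (14), $b_n=O(\phi_n)$ and $\sum_{n\le2N}b_n=O(\phi_N/\beta_N)$. Hence
$$\sum_{N<n\le2N}b_n^q\le C\phi_N^q/\beta_N\le CN^{\omega-1}\log^{q/2}(N+1).$$
This is summable over powers of two, so $\|b\|_q\le C$.

*Noise.* Put $W'_n=\sum_tg_{n,t}\zeta_t$. For each fixed policy $\mu$, the $\zeta_t$ are bounded martingale differences. Hence $\mathsf E\sum_n|W_n'|^q=O(\sum_nn^{-1-\theta})=O(1/\theta)$, with deterministic constants. Sum over the finitely many states and policies and apply Fatou's lemma. This gives $\liminf_{\theta\downarrow0}\theta\|W'\|_q^q<\infty$ $wp1$, even though $\mu$ depends on the path.

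Combining the bounds shows that $\liminf_{\theta\downarrow0}\theta\|e\|_q^q<\infty$. By (10),
$$\frac{|S_n|}{w_n}\le\frac C{w_n}+|e_n|+\int_0^1x^{\omega-\nu-1}|e_{\lceil nx\rceil}|\,dx.$$
The sequence $n\mapsto e_{\lceil nx\rceil}$ has norm at most $(2/x)^{1/q}\|e\|_q$. Since $\omega-\nu>\omega/2>1/q$, Minkowski's inequality gives $\|S/w\|_q\le C(1+\|e\|_q)$. Therefore
$$\liminf_{\theta\downarrow0}\theta\|S/w\|_q^q<\infty.$$

If the statement of this step were false, then for some $z_0$ and all small $\theta$,
$$\|S/w\|_q^q\ge c\sum_{z\ge z_0}2^z\phi_{2^z}^q\ge c\sum_{z\ge z_0}z2^{-z\theta}\ge c/\theta^2,$$
which is a contradiction.

**Step 5: Noise forces every action to be tried.** By Condition 2 and Step 2, at each $i\in\mathscr R$ the conditional variance of $\xi_n$ eventually exceeds a deterministic $\sigma_0^2>0$. Let $\tilde\xi_n=\xi_n$ when visit $n$ occurs and this variance bound holds. Otherwise, let $\tilde\xi_n$ be an independent fair choice of $\pm\sigma_0$. Then $\tilde\xi_n=\xi_n$ for late $n$ whenever $i\in\mathscr R$.

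Let $X$ be the sum of $F$ consecutive terms $\alpha_t\tilde\xi_t$ with indices in $(N,3N]$. Given the past, $X$ has mean zero, second moment of order $\alpha_N^2F$, and fourth moment $O(\alpha_N^4F^2)$. By Hölder's inequality, its negative part satisfies $\mathsf EX^-=\frac12\mathsf E|X|\ge c\alpha_N\sqrt F$. By Paley–Zygmund,
$$\Pr(X\le-c_1\alpha_N\sqrt F\mid\text{past})\ge c_1$$
for a deterministic $c_1\in(0,1)$.

Fix a rational $\rho\in(0,1)$. A *window* consists of $J$ consecutive groups of $F$ visits, where
$$J=\left\lfloor\frac{(1-\omega)\log N}{2\log(1/c_1)}\right\rfloor,\qquad F=\left\lfloor\frac\rho{J\beta_N}\right\rfloor.$$
It *succeeds* if all its groups satisfy the event above. This has conditional probability at least $N^{-(1-\omega)/2}$. For large $N$, a successful window has
$$\sum\alpha_t\tilde\xi_t\le-c_2\sqrt\rho\,w_N\phi_N,$$
where $c_2>0$ is deterministic and independent of $\rho$.

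Open disjoint windows successively, each just after the next available index $n\in(N,2N]$ with $|S_n|\le\rho w_N\phi_N$. These indices are stopping times. The probability that at least $N^{1-\omega}/4$ windows open and all fail is at most $\exp(-N^{(1-\omega)/2}/4)$, which is summable. For the infinitely many $N$ supplied by Step 4, that many windows do open. Hence, $wp1$ and for all rational $\rho$, there are successful windows for arbitrarily large $N$.

By (14), the drift adds at most $C\rho w_N\phi_N$ during a window, with $C$ independent of $\rho$. At the end of a late successful window,
$$S_n\le\big((1+C)\rho-c_2\sqrt\rho\big)w_N\phi_N.$$
Choosing $\rho$ small proves that
$$\liminf_n\frac{S_n}{w_n\phi_n}<0.\tag{15}$$

Thus $L_n\to-\infty$, and (F3) gives $\mathscr B(i)=\mathscr A(i)$. The nonempty set $\mathscr R$ is therefore closed under all actions, so $\mathscr R=\mathscr S$ by Condition 1. Consequently $h=h^*$, and (14) gives part (a) and the upper bound in part (b).

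Finally, (11) and (15) show that a suboptimal action has $P_n(b)\le-cw_n\phi_n$ infinitely often. If $N_n(b)=o(\phi_n/\beta_n)$, summing its updates over dyadic intervals would give $P_n(b)=o(w_n\phi_n)$. This proves the lower bound in part (b). □

### 5.2 Proof of Theorem 2

Run the updates while following $\mu$ forever. The critic does not depend on the actor in this run. Apply Steps 2 and 3 to the MDP whose only actions are those of $\mu$. It has no ties, and those steps then need neither communication nor Condition 2. They give $e_n=O(\phi_n)$ at every state visited infinitely often.

Since $\nu>\omega/2$, one has $w_n\phi_n\to0$ and $\sum_t|w_{t+1}-w_t|\phi_t<\infty$. By (10), the variable
$$K=\sup_{k,i}|P^k(i,\mu(i))-P^0(i,\mu(i))|$$
is finite $wp1$, and it does not depend on $M$. The greedy AC coincides with this run on $\{K<M\}$, whose probability tends to 1.

For zero initial values, take one state with fair rewards $M\pm1$ for action 1 and $M+1\pm1$ for action 2. Label the actions so that action 1 is chosen first with positive probability. While it is used, linearity shows that $\delta_n$ exceeds its value for $M=0$ by $M\prod_{t<n}(1-(1-\lambda)\beta_t)\ge0$. Thus $P_n(1)\ge M-K$ for $n\ge1$, with $K$ computed for $M=0$. On $\{K<M\}$, action 2 is never used. □

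### 5.3 Proof of Theorem 3

In this proof all constants are absolute, and $C_0$ is taken large enough to absorb them. One has $V^k\in[0,1]^{\mathscr S}$ and $|\delta^k|\le1$. Write
$$d^k(i,b)=Q_{V^k}(i,b)-V^k(i),\qquad\xi^k=\delta^k-d^k(i^k,a^k).$$

**The good event.** With probability at least $1-\eta$, the following hold up to time $T$.

- (E1) Over any $N$ consecutive uses of a state-action pair, $|\sum\xi|\le\sqrt{\Lambda N}$.
- (E2) Every state is visited in any $\Lambda$ consecutive iterations.
- (E3) For each $J\ge1$, any $2J\Lambda^4$ consecutive uses of a pair contain two adjacent groups of $J$ uses whose sums of $\xi$ differ by at least $\sqrt{J/\Lambda}$.

Property (E1) follows from Azuma's inequality. Property (E2) follows by applying Markov's inequality repeatedly to hitting times.

For (E3), pad the noise with independent signs for uses that do not occur. The difference between two adjacent sums has conditional second moment at least $2J\sigma^2$ and fourth moment $O(J^2)$. By Paley–Zygmund, it has the required size with conditional probability at least $c/\Lambda^2$. So $\Lambda^4$ disjoint attempts all fail with probability at most $e^{-c\Lambda^2}$. A union bound over $O(|\mathscr S||\mathscr A|T^2)$ events completes the verification.

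**The induction.** Put $S^k(i)=\sum_bP^k(i,b)$ and $Y^k=V^k-\kappa S^k$. The temporal difference again cancels:
$$Y^{k+1}(i)=Y^k(i)+\kappa\alpha^kS^k(i)\,I(i^k=i).\tag{16}$$
With $\Gamma=\Lambda^{19}$, it is proved by induction on $k\le T$ that
$$\|Y^k-h^*\|_\infty\le\Gamma\sqrt{\alpha^k},\qquad\|V^k-Y^k\|_\infty\le\sqrt{\alpha^k}.\tag{17}$$
Write $\alpha=\alpha^k$ and $s=\sqrt\alpha$. Since $|S^k(i)|\le1$, (17) is immediate if $s\ge2/\Gamma$.

Assume that $s<2/\Gamma$ and that (17) holds before $k$. Let $\mathscr I=[k-\Lambda^4/\alpha,\,k]$. For $k-2\Lambda^4/\alpha\le t\le k$, one has $\alpha\le\alpha^t\le2\alpha$ and
$$\sqrt{\alpha^t}-s=O\big(s\alpha(k-t)/A\big).\tag{18}$$

**Bounds on the actor.** Call the $\Lambda^3/\alpha$ iterations before $t$ its *memory*. The value $P^t(i,b)$ is a weighted sum of $\delta^uI(a^u=b)$ over earlier visits $u$ to $i$. By (E2), the weights outside the memory total at most $e^{1-\Lambda^2}\le\alpha$.

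The weights inside the memory are at most $2\alpha$, and their sum lies in $[1-\alpha,1]$. They are nondecreasing, because successive visits $u<u'$ have weight ratio $u'/(u+A)\le1$.

Let $d^-$ and $d^+$ be the smallest and largest values of $d^u(i,b)$ in the memory. Summation by parts, (E1), and the inequality $\sqrt{\Lambda N}\le xN+\Lambda/(4x)$ give, for $0<x\le1$,
$$-\max(x-d^-,0)-\frac{\Lambda\alpha}x\le P^t(i,b)\le\max(x+d^+,0)+\frac{\Lambda\alpha}x.\tag{19}$$
Let $a^*$ be optimal at $i$. Action $b$ was greedy when last used, and its value has since shrunk toward zero. Hence
$$P^t(i,b)\ge\min\Big\{0,\min_{u\text{ in the memory}}P^u(i,a^*)\Big\}-2\alpha.\tag{20}$$
This also holds if $b$ was not used in the memory.

By the induction hypothesis, all drifts before $k$ in this range are at most $O(\Gamma s)$, and that of $a^*$ is at least $-O(\Gamma s)$. Taking $x=s$ in (19) and using (20) gives $|P^t(i,b)|=O(\Gamma s)$ on $\mathscr I$.

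Thus $\|V^t-Y^t\|_\infty=O(\Lambda^{-6}s)$ on $\mathscr I$, which proves the second half of (17). By (16), $Y$ varies by $O(\Lambda^{-2}s)$ there. Consequently, *every component of $V$, $Y$ and $d$ varies by at most $s/\Lambda$ on $\mathscr I$.*

Suppose now that $|Y^k(i)-h^*(i)|>\Gamma s$. Put $n=\lfloor1/\alpha\rfloor$, and consider the last $2n$ visits to $i$ before $k$. They span at most $2\Lambda/\alpha$ iterations. By (18), the bound $\Gamma\sqrt{\alpha^t}$ shrinks by $O(\Lambda^{-41}s)$ over this period. It therefore suffices to show that $Y(i)$ moved toward $h^*(i)$ by at least $c\Lambda^{-40}s$, since this contradicts (17) at the start of the period.

**The case $Y^k(i)>h^*(i)+\Gamma s$.** On $\mathscr I$, every action has
$$d^t(i,b)\le\lambda(\Gamma+3)s-(\Gamma-3)s\le-\Lambda^{17}s.$$
By (E1), the noise contributes $O(\Lambda^3s)$ to $S^t(i)$. So $S^t(i)\le-s$ at all $2n$ visits. By (16), $Y(i)$ fell by at least $\kappa s$, which suffices.

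**The case $Y^k(i)<h^*(i)-\Gamma s$.** Now $d^t(i,a^*)\ge\Lambda^{17}s$ on $\mathscr I$. Taking $x=\Lambda^{17}s$ in (19) and using (20) gives, throughout the period,
$$P^t(i,b)\ge-2\Lambda^{-16}s\qquad\text{for all }b.\tag{21}$$

Some action $b$ is used at least $n/\Lambda$ times in the first $n$ visits. Apply (E3) with $J=\lfloor n/(2\Lambda^5)\rfloor$. The noise sums of the two groups differ by at least $c\Lambda^{-3}/s$, while their drift sums differ by at most $Js/\Lambda\le\Lambda^{-6}/s$. So one group has $|\sum\delta|\ge c\Lambda^{-3}/s$.

At each visit $u$ to $i$,
$$\delta^uI(a^u=b)=\frac{P^{u+1}(i,b)-P^u(i,b)}{\alpha^u}+P^u(i,b).$$
Summation by parts bounds that group's sum by $O(\max|P(i,b)|/\alpha)$, with the maximum taken over the time spanned by the group. In view of (21), there is therefore a time $t$, no later than the end of the first $n$ visits, with $P^t(i,b)\ge\Lambda^{-4}s$.

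The upper bound in (19), with $x=2\Lambda^5s$, forces $d^+>-2\Lambda^5s$. Hence $d^u(i,b)\ge-3\Lambda^5s$ throughout $\mathscr I$. During the next $\lfloor\Lambda^{-10}/\alpha\rfloor$ visits:

- shrinkage removes at most a fraction $2\Lambda^{-10}$ of $P^t(i,b)$;
- drift removes at most $6\Lambda^{-5}s$;
- noise removes at most $2\Lambda^{-9/2}s$, by (E1) and summation by parts.

Thus $P(i,b)\ge\Lambda^{-4}s/2$ at all these visits. By (16) and (21), $Y(i)$ rose over the period by at least
$$\kappa s\big(\Lambda^{-14}/4-8\Lambda^{-15}\big)\ge c\Lambda^{-40}s.$$
This completes the induction. It follows that $\|V^k-h^*\|_\infty\le2\Gamma\sqrt{\alpha^k}\le\Lambda^{50}/\sqrt k$.

**Regret.** One has
$$\Delta(i^k,a^k)\le2\|V^k-h^*\|_\infty+\xi^k-\delta^k.$$
Over $k<T$, the first terms sum to $O(\Gamma\sqrt{AT})=O(\Lambda^{99/2}\sqrt T)$. The second terms sum to at most $\Lambda^{3/2}\sqrt T$, by (E1). Finally,
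$$\delta^k=\sum_i\frac{V^{k+1}(i)-V^k(i)}{\beta^k}.$$
Summation by parts and the error bound give $|\sum_{k<T}\delta^k|=O(\Lambda\Gamma\kappa^{-1}\sqrt T)=O(\Lambda^{46}\sqrt T)$. The total is at most $\Lambda^{50}\sqrt T$. □

## 6 CONCLUSIONS

In a noisy MDP, the classical AC can supply its own exploration. The unbounded actor both prevents the critic from cycling and brings neglected actions back into use. For polynomial learning rates, the threshold lies at $\alpha\approx\sqrt\beta$. Bounding the actor one action at a time destroys the guarantee. Bounding it one state at a time retains the mechanism and yields a polynomial finite-time bound.

The constants in Theorem 1 depend on the sample path, and those in Theorem 3 are too large to guide practical tuning. Three questions are left open: (i) the boundary case $\nu=\omega/2$, (ii) ties in communicating MDPs that are not ergodic, and (iii) the best dependence of the regret on the size of the MDP.
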